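\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\W}{\mathbf W}
\newcommand{\n}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Control of Partially Observed Forward-Backward Stochastic Systems on a Fixed Horizon: A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how hard it is to find and to recognize near-optimal controls of a forward-backward system observed in correlated white noise. The horizon and the Lipschitz generator $f(y,z_1,z_2)$ of the scalar backward equation are fixed, and the cost is $y(0)$. The forward equation has additive control and noise and a one-sided Lipschitz drift. The coefficients are given by programs, and one parameter $N$ bounds the state dimension, the coefficients and the inverse accuracy. If $f$ is convex and computable in polynomial time, then a $1/N$-optimal control can be computed with memory polynomial in $N$, and approximating the value is PSPACE-complete. If $f$ is not convex, then approximating the value is NEXP-hard, already at a fixed accuracy. Recognizing near-optimality is then coNEXP-hard, for smooth $f$ even when the control satisfies the maximum condition exactly.
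\end{abstract}

\textbf{Keywords} Near-Optimal Control, Forward-Backward Stochastic Differential Equation, Partial Observation, Computational Complexity

\section{Introduction}

Near-optimal controls are studied because they always exist and are expected to be easier to obtain than optimal ones. Zhou \cite{Zh} gave necessary and sufficient conditions for near-optimality of controlled diffusions. These were carried over to forward-backward stochastic differential equations (FBSDEs) in \cite{BKM,HLW}. The backward equation describes a recursive cost. For example, the generator $\kappa|z|$ with $\kappa>0$ expresses aversion to an unknown drift \cite{CE}.

Wang, Wu and Xiong \cite{WWX} proved maximum principles for FBSDEs observed in correlated noise. For such systems Meng, Shi and Tang \cite{MST} gave a necessary condition for $\eps$-optimality with error $\eps^{1/2}$. They also gave a sufficient condition, which requires convexity and an observation drift that depends on neither the state nor the control. This leaves open the questions that motivate the theory. When the observation does carry information about the state, for which backward equations can a near-optimal control be found, and for which can it be recognized?

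For expected costs, discrete approximations of partially observed diffusions are developed in \cite{LTT,DPY}. The estimates in \cite{DPY} use the second moment of the likelihood ratio, which grows exponentially with the sensor gain. In discrete time, finite-horizon partially observed Markov decision problems are PSPACE-complete \cite{PT}, and they remain so when an adversary chooses the environment at the start \cite{Br}. PSPACE-hardness for a class of law-invariant risk measures is shown in \cite{La}. With two separately informed controllers the problem is NEXP-complete \cite{BGIZ}. We know of no earlier classification for FBSDEs.

The purpose of this paper is to show that the answer is decided by the convexity of the generator. We fix the horizon and a Lipschitz generator $f(y,z)$, take $y(0)$ as the cost, and consider the additively controlled systems of Assumption \ref{ass:2}. For convex, polynomial-time computable $f$, near-optimal controls can be computed in polynomial space, although the cost need not be convex in the control (Theorem \ref{thm:space}). For every nonconvex $f$ the problem is NEXP-hard, so one controller already faces the difficulty of decentralized control (Theorem \ref{thm:hard}). In particular, $\kappa|z|$ and $-\kappa|z|$ lie on opposite sides for every rational $\kappa>0$.

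The positive result has two ingredients. The first is a reduction to a finite game with an error constant polynomial in the dimension and the sensor gain. It samples the observation at exit times, as in \cite{AsB,LOS}, and combines Krylov's mollification of supersolutions \cite{Kr} with a concave change of values. The reduction alone is not enough, because games with hidden information and polynomially many rounds can express all of EXP \cite{FK}. The second ingredient is that the adversary's likelihood ratio is bounded in $L^2$ independently of the sensor. This lets us use an entropic learning rule, in the spirit of \cite{GW,ZBD}. The negative result uses the curvature of $f$ to compare the controller's answers to two questions, only one of which is asked.

Section 2 formulates the problems and recalls three known results. Section 3 treats convex generators first and then proves the lower bounds. Section 4 concludes.

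\section{Formulation of Problem}

Let $\W=(W,Y)$ be a two-dimensional Brownian motion on $(\Omega,\F,\PP)$, defined for all $t\ge0$. Let $\{\F_t\}$ and $\{\F^Y_t\}$ be the completed filtrations of $\W$ and $Y$. For a bounded progressive $\R^2$-valued process $\vartheta$, let $\PP^\vartheta$ be the Girsanov measure under which $\W$ has drift $\vartheta$. The set $\mathcal A$ of admissible controls consists of the $\F^Y_t$-progressive processes with values in $[-1,1]$. Consider the system
\begin{equation}\label{eq:weak}
\left\{\begin{aligned}
dx&=(b(t,x)+B(t)u)\,dt+\sigma_1(t)\,dW+\sigma_2(t)\,dW^u,&x(0)&=0\in\R^n,\\
dy&=-f(y,z)\,dt+z_1\,dW+z_2\,dW^u,&y(T)&=\phi(x(T))\in\R,\\
dY&=h(t,x)\,dt+dW^u,&Y(0)&=0,
\end{aligned}\right.
\end{equation}
where $z=(z_1,z_2)$. The pair $(W,W^u)$ is a Brownian motion under $\PP^u:=\PP^{(0,h)}$. With $\beta=b-\sigma_2h$, the system reads
\[
dx=(\beta(t,x)+Bu)\,dt+\sigma_1\,dW+\sigma_2\,dY,\qquad
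-dy=\big(f(y,z)+h(t,x)z_2\big)dt-z\cdot d\W .
\]
Put $J(u)=y(0)$ and $V=\inf_{\mathcal A}J$. A control is \emph{$\eps$-optimal} if $J(u)\le V+\eps$. This is the formulation of \cite{MST} with the cost reduced to $y(0)$. Our $f$ is their $-f$.

\begin{ass}\label{ass:1}
The rational horizon $T>0$ and the Lipschitz function $f:\R\times\R^2\to\R$ are fixed. We fix an integer $L\ge2$ such that $f$ is $(L-1)$-Lipschitz.
\end{ass}

\begin{ass}\label{ass:2}
An instance of size $N\ge2$, with $N$ written in unary, consists of $n\le N$ and coefficients $\beta,B,\sigma_1,\sigma_2,h,\phi$ with the following properties.
\begin{enumerate}
\item[(i)] They are constant in $t$ on each interval $[jT/N,(j+1)T/N)$ and $C^2$ in $x$. They and their first two $x$-derivatives are bounded by $N$.
\item[(ii)] $\langle\beta(t,x)-\beta(t,x'),x-x'\rangle\le T^{-1}(\log N)|x-x'|^2$.
\item[(iii)] Each is given by a program of length at most $N$. On arguments with $k$ binary digits per coordinate, it returns the value within $2^{-k}$ in at most $(N+k)^5$ steps.
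\end{enumerate}
\end{ass}

The exponent $5$ plays no role. Both problems below come with the promise that one of the two alternatives holds. Hardness refers to polynomial-time many-one reductions.

\begin{pro}[Value]\label{pro:1}
Given an instance and a rational $c$, decide whether $V\le c$ or $V\ge c+1/N$.
\end{pro}

\begin{pro}[Verification]\label{pro:2}
Given an instance and a rational $\eps\ge1/N$, decide whether the control $u\equiv0$ is $\eps$-optimal or fails to be $2\eps$-optimal.
\end{pro}

PSPACE is the class of problems solvable with polynomial memory. EXP and NEXP are the classes solvable in deterministic and nondeterministic exponential time, and coNEXP consists of the complements of problems in NEXP. We end the section with the known results that we use.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] {\rm(\cite{Sh})} Every language in PSPACE has a polynomial-time randomized interactive verifier. On inputs in the language, some prover is accepted with probability at least $2/3$. On other inputs, every prover is accepted with probability at most $1/3$.
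\item[(ii)] {\rm(Scaled-up PCP theorem, \cite[Chapter 11]{AB})} Every language in NEXP has a polynomial-time randomized verifier that reads nonadaptively a constant number of bits of an exponentially long proof. On inputs in the language, some proof is always accepted. On other inputs, every proof is rejected with probability at least $1/2$.
\item[(iii)] {\rm(\cite[Chapter 2]{SS})} Let $\mathcal P$ be a compact convex set of probabilities on a finite set, on which the relative entropy satisfies $H(\cdot|P_0)\le K$. Let $|\ell_j|\le A$, and let $P_j$ minimize $\E_P\sum_{i<j}\ell_i+\eta^{-1}H(P|P_0)$ over $\mathcal P$. Then
\[
\sum_{j=1}^m(\E_{P_j}\ell_j-\E_P\ell_j)\le K/\eta+\eta mA^2\qquad\text{for all }P\in\mathcal P .
\]
\end{enumerate}
\end{lemma}

\section{Main Results}

Assumptions \ref{ass:1} and \ref{ass:2} are in force throughout. Constants $C$ do not depend on the instance or the control. We write $O(a)$ for a quantity of absolute value at most $N^Ca$. Thus $O(1)$ means polynomially bounded. Put $M=L+N$.

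Call a stopping time $S$ \emph{moderate} if $\E e^{100M^2S}<\infty$ and $\E^\vartheta[e^{8L(S-t)^+}|\F_t]\le C$ for all $t$ and all $|\vartheta|\le M$. The constant $T$ is moderate. Let $G(t,y,z)$ be progressive, $L$-Lipschitz in $y$ and $M$-Lipschitz in $z$, with $|G(t,0,0)|\le C$. Let $\xi$ be $\F_S$-measurable with $|\xi|\le N$. Then the backward equation with data $(G,\xi)$ on $[0,S]$ is uniquely solvable \cite{EPQ,DP}.

\begin{lemma}\label{lem:lin}
Let $(y,z)$ and $(y',z')$ correspond to two such data $(G,\xi)$ and $(G',\xi')$. There are progressive $|\kappa|\le L$ and $|\vartheta|\le M$ such that
\begin{equation}\label{eq:lin}
y_t-y'_t=\E^\vartheta\Big[e^{\int_t^S\kappa}(\xi-\xi')+\int_t^Se^{\int_t^s\kappa}(G-G')(s,y'_s,z'_s)\,ds\,\Big|\,\F_t\Big].
\end{equation}
If $G=f+hz_2$, then $|\vartheta-(0,h)|\le L$. Moreover $y=O(1)$, and $\E^{\vartheta}[\int_t^S|z|^2ds|\F_t]=O(1)$ for every $|\vartheta|\le M$.
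\end{lemma}

\begin{proof}
Write $G(y,z)-G(y',z')=\kappa(y-y')+\vartheta\cdot(z-z')$ and apply Girsanov's theorem. This gives \eqref{eq:lin}. The choice $G'=0$, $\xi'=0$ gives $y=O(1)$. Under any $\PP^\vartheta$ the drift of $y$ is $O(1+|z|)$. It\^o's formula for $y^2$ therefore bounds the conditional expectation of $\int_t^S|z|^2$ by that of $O(1)+\int_t^SO(1+|z|)$. Young's inequality gives the last claim.
\end{proof}

We first treat convex generators. Until the end of the proof of Theorem \ref{thm:space}, $f$ is convex and computable in polynomial time.

We may make $f$ polyhedral. For an integer $R\ge2$, let $\Theta$ be the set of points of $R^{-2}\mathbb Z^3$ of norm at most $L$. For $\alpha\in\Theta$, let $c_\alpha$ be a rational number within $1/R$ of
\[
\max\{\alpha\cdot p-f(p):p\in R^{-1}\mathbb Z^3,\ |p|\le2R\},
\]
and put $\hat f(p)=\max_\Theta(\alpha\cdot p-c_\alpha)$. For $|p|\le R$ we have $\hat f(p)\le f(p)+C/R$. Choosing $\alpha$ next to a subgradient at $p$ gives $\hat f(p)\ge f(p)-C/R$. Both functions are $L$-Lipschitz, so $|\hat f-f|(p)\le C(1+|p|^2)/R$ everywhere. By Lemma \ref{lem:lin}, a polynomially large $R$ ensures that replacing $f$ by $\hat f$ changes every $J(u)$ by at most $1/(20N)$.

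We fix this $R$ and make the replacement. Let $c$ be the Legendre transform of $\hat f$. It is convex, continuous and $O(1)$ on $\operatorname{conv}\Theta$. We write $\alpha=(\kappa,\theta_1,\theta_2)$.

Next we sample the observation. Let $K$ be an integer, $\Delta=T/K$ and $r=\sqrt\Delta$, and assume $r\le N^{-C}$ for a sufficiently large $C$. Put $\tau_0=0$ and
\[
s_k=\tau_k+\Delta^2,\qquad \tau_{k+1}=\inf\{t>s_k:|Y(t)-Y(s_k)|=r\},\qquad d_k=\tau_{k+1}-s_k .
\]
We call $[\tau_k,s_k)$ a \emph{pause}. Let $\omega_k$ and $re_k$ be the increments of $W$ and $Y$ over $[s_k,\tau_{k+1}]$, so that $e_k=\pm1$. A subscript $k$ on a coefficient denotes its value at time $k\Delta$. Set
\[
\Phi_{k,a}(x,e,\omega)=x+(\beta_k(x)+B_ka)\Delta+\sigma_{1,k}\,\omega+\sigma_{2,k}\,re .
\]
An \emph{action sequence} consists of $\F^Y_{s_k}$-measurable signs $a_k$, $k<K$. It defines $X_0=0$ and $X_{k+1}=\Phi_{k,a_k}(X_k,e_k,\omega_k)$. Let $y^*$ solve the backward equation on $[0,\tau_K]$ with terminal value $\phi(X_K)$, whose generator is $\hat f+h_k(X_k)z_2$ on $[s_k,\tau_{k+1})$ and zero in the pauses. Put $J^*(a)=y^*(0)$.

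\begin{lemma}\label{lem:freeze}
The time $S=T\vee\tau_K$ is moderate. For every $u\in\mathcal A$ there is an action sequence with $J(u)-J^*(a)=O(r^{1/2})$. For every action sequence, the same estimate holds with $u=\sum_ka_k1_{[s_k,\tau_{k+1})}$.
\end{lemma}

\begin{proof}
Fix $|\vartheta|\le M$ and take norms under $\PP^\vartheta$. Before $\tau_{k+1}$, the drift of $(Y-Y(s_k))^2$ lies in $[1-2Mr,1+2Mr]$. Hence $\E^\vartheta[d_k|\F_{s_k}]=\Delta+O(r^3)$, and the expected time remaining until the exit never exceeds $2\Delta$. By Khasminskii's lemma, the $p$-th conditional moment of that time is at most $p!(2\Delta)^p$. It follows that $S$ is moderate. Burkholder's inequality gives
\begin{equation}\label{eq:clock}
\Big\|\max_k\Big|\sum_{j<k}H_j(d_j-\Delta)\Big|\Big\|_4=O(r)
\end{equation}
whenever $H_j=O(1)$ is $\F_{s_j}$-measurable. The pauses have total length $T\Delta$. So $\rho=\max_k|\tau_k-k\Delta|$ satisfies $\|\rho\|_4=O(r)$.

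Extend the coefficients and the original generator by zero from time $T$ on. Put $I_k=\Delta\sum_{j<k}a_j-\int_0^{\tau_k}u$. If $u$ is given, extend it by zero too, and choose $a_k=-1$ when $I_k>0$ and $a_k=1$ otherwise. Counting from the last sign change of $I$ gives $|I_k|\le2\Delta+2\rho$. If $a$ is given, use \eqref{eq:clock}. In both cases $\|\max_k|I_k|\|_4=O(r)$.

Let $k(t)=\max\{k\le K:\tau_k\le t\}$. Call $t$ \emph{bad} if it lies in a pause or between $T$ and $\tau_K$, or if the coefficients at times $t$ and $k(t)\Delta$ differ. The bad times have measure $O(\rho+\Delta)$. Write
\[
x(t)-X_{k(t)}=\int_0^t\big(\beta(s,x(s))-\beta(s,X_{k(s)})\big)ds+\mathcal R_t .
\]
The remainder $\mathcal R_t$ consists of Lebesgue and stochastic integrals over bad times, a sum of the form \eqref{eq:clock}, the control discrepancy, and the contribution of the current step. The control discrepancy is $O(\max|I_k|)$ by summation by parts. The fourth moment of the largest oscillation over a step is $O(K\Delta^2)$. Therefore $\|\sup_t|\mathcal R_t|\|_4=O(r^{1/2})$.

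The integrand above equals $A_s(x(s)-X_{k(s)})$ for an averaged Jacobian $A_s$. By Assumption \ref{ass:2}, both $A_s$ and its fundamental matrix have norm at most $N$. Variation of constants gives $\|\sup_t|x(t)-X_{k(t)}|\|_4=O(r^{1/2})$.

Along either solution, the two generators differ by $O((1+|z|)(|x(t)-X_{k(t)}|+1_{\{t\text{ bad}\}}))$. Lemma \ref{lem:lin} on $[0,S]$ and H\"older's inequality finish the proof.
\end{proof}

We now define a finite problem. A \emph{history} is a sequence of signs $o_k=(a_0,e_0,\dots,a_{k-1},e_{k-1})$. A \emph{policy} $\pi$ assigns to each history $o$ a probability $\pi(\cdot|o)$ on $\{\pm1\}$. Set $\hat y_K(o,x)=\phi(x)$ and
\begin{equation}\label{eq:scheme}
\begin{aligned}
\hat y_k(o,a,x)&=\max_{\alpha\in\Theta}\Big\{\frac14\sum_{w,e=\pm1}D^{\alpha,x}_{w,e}\,
\hat y_{k+1}\big(oae,\Phi_{k,a}(x,e,rw)\big)-\Delta c_\alpha\Big\},\\
D^{\alpha,x}_{w,e}&=1+\kappa\Delta+r\theta_1w+r(\theta_2+h_k(x))e,\\
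\hat y_k(o,x)&=\sum_a\pi(a|o)\,\hat y_k(o,a,x),\qquad \hat J(\pi)=\hat y_0(\emptyset,0).
\end{aligned}
\end{equation}
The maximum is unchanged if it is taken over $\operatorname{conv}\Theta$ with $c(\alpha)$ in place of $c_\alpha$. A policy defines a control $u^\pi\in\mathcal A$: use the Gaussian increment of $Y$ over the $k$-th pause to draw $a_k$ from $\pi(\cdot|o_k)$, and apply $a_k$ on $[s_k,\tau_{k+1})$.

The recursion is a game. A \emph{play} $(a_k,w_k,e_k)_{k<K}$ determines states $\hat X_0=0$ and $\hat X_{k+1}=\Phi_{k,a_k}(\hat X_k,e_k,rw_k)$. An \emph{adversary} chooses $\alpha_k\in\Theta$ as a function of the play up to and including $a_k$. The pair $(w_k,e_k)$ then has law $D^{\alpha_k,\hat X_k}_{w,e}/(4(1+\kappa_k\Delta))$. By backward induction, $\hat J(\pi)$ is the largest expectation that an adversary can give to
\begin{equation}\label{eq:payoff}
\Upsilon=\phi(\hat X_K)\prod_{k<K}(1+\kappa_k\Delta)-\Delta\sum_{k<K}c_{\alpha_k}\prod_{j<k}(1+\kappa_j\Delta)=O(1).
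\end{equation}

The map $x\mapsto x+\beta_k(x)\Delta$ has squared Lipschitz constant at most $1+2K^{-1}\log N+N^2\Delta^2$. So states started from $x$ and $x'$ and driven by the same inputs stay within $O(|x-x'|)$. For a fixed adversary, the two laws of the play have relative entropy $O(|x-x'|^2)$. By Pinsker's inequality, all the functions $\hat y_k$ are $O(1)$-Lipschitz in $x$.

To compare $\hat J$ with $J^*$, we isolate what their steps have in common. Fix $k$ and $a$, and write $\Phi=\Phi_{k,a}$.

\begin{definition}
A \emph{step} is a probability space carrying a fair sign $e$, a $\sigma$-field $\G\supset\sigma(e)$, and a variable $\omega$ with $\E[\omega|\G]=0$, $\E\omega^2=\Delta$ and $\|\omega\|_8=O(r)$. Put $\chi=\theta_2+h_k(x)$. A \emph{weight of type $(\alpha,x)$} is a variable $D\ge0$ with
\begin{gather*}
\|D-1\|_4=O(r),\qquad \E D=1+\kappa\Delta+O(r^3),\\
\E[D\omega]=\theta_1\Delta+O(r^3),\qquad \|\E[D|\G]-1-\chi re\|_2=O(r^2).
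\end{gather*}
It is \emph{affine} if also $\|D-1-\theta_1\omega-\chi re\|_2=O(r^2)$.
\end{definition}

Let $\lambda=r^{1/4}$ and $\psi(t)=t-\lambda t^2$. With $\n$ a standard Gaussian vector in $\R^n$, put $\tilde v(x)=\E_\n\psi(v(x+\lambda\n))$. If $v$ is $O(1)$ and $O(1)$-Lipschitz, then $\tilde v-v=O(\lambda)$. The map $v\mapsto\tilde v$ is concave.

\begin{lemma}\label{lem:transfer}
Take a step, a function $v$ and a $\G$-measurable random function $v'$, both $O(1)$ and $O(1)$-Lipschitz. Let $\alpha\in\operatorname{conv}\Theta$. Suppose that for each $x$ there is an affine weight $D_x$ of type $(\alpha,x)$ with
\[
v(x)\ge\E\big[D_x\,v'(\Phi(x,e,\omega))\big]-\Delta c(\alpha)-O(r^3).
\]
Put $\bar v(\pm1,\cdot)=\E[\widetilde{v'}(\cdot)|e=\pm1]$. Then for every $x$, every step $(e^*,\G^*,\omega^*)$ and every weight $D^*$ of type $(\alpha,x)$ on it,
\[
\tilde v(x)\ge\E\big[D^*\,\bar v(e^*,\Phi(x,e^*,\omega^*))\big]-\Delta c(\alpha)-O(\lambda\Delta).
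\]
\end{lemma}

\begin{proof}
Fix $x$ and write $D=D_x$. Let $U_\n=v'(\Phi(x,e,\omega)+\lambda\n)$ and $U^0_\n=v'(\Phi(x,e,0)+\lambda\n)$. For fixed $\n$, let $\Sigma_\n$ be the standard deviation of $U_\n^0$. That of $U_\n$ is $\Sigma_\n+O(r)$. Put $\Sigma^2=\E_\n\Sigma_\n^2$.

Apply the hypothesis at $x+\lambda\n$. Replacing $\beta_k(x+\lambda\n)$ by $\beta_k(x)$ costs $O(\lambda|\n|\Delta)$. The variable $D_{x+\lambda\n}-D$ has mean $O(r^3)$ and $L^2$ norm $O(\lambda|\n|r+r^2)$. Hence
\[
v(x+\lambda\n)\ge\E[DU_\n]-\Delta c(\alpha)-O(\epsilon_\n),\qquad \epsilon_\n=\lambda r(1+|\n|)(\Sigma_\n+r).
\]
Let $m=\E[DU_\n]/\E D$. On the range of values that occurs, $\psi'=1+O(\lambda)>0$. Also $\E D=1+O(\Delta)$. It follows that
\[
\psi(v(x+\lambda\n))\ge\psi(m)\,\E D-\Delta c(\alpha)-O(\epsilon_\n).
\]
Now $\psi(m)\,\E D=\E[D\psi(U_\n)]+\lambda\E[D(U_\n-m)^2]$. Since $\PP(D<1/2)=O(r^4)$, the last expectation is at least $\Sigma_\n^2/4-O(\Delta)$. Put $F(s)=\widetilde{v'}(\Phi(x,e,s))$ and average over $\n$. We obtain
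\begin{equation}\label{eq:slack}
\tilde v(x)\ge\E[DF(\omega)]-\Delta c(\alpha)+\lambda\Sigma^2/4-O(\lambda r\Sigma+\lambda\Delta).
\end{equation}

Differentiating the Gaussian kernel gives $F^{(j)}=O(\lambda^{-j})$ for $j\le3$. It also gives $F^{(j)}(0)=\lambda^{-j}\E_\n[H_j(\n)\psi(U_\n^0)]$, where $H_j$ is a polynomial with $L^2$ norm $O(1)$. So the standard deviation of $F^{(j)}(0)$ is $O(\lambda^{-j}\Sigma)$.

Expand $F(\omega)$ to second order, and split each $F^{(j)}(0)$ into its mean and a centered part. For $j=0$, use the conditions on $\E D$ and $\E[D|\G]$. For $j=1$, the centered part times $\omega$ has mean zero, so it is paired only with $D-1$. For $j=2$, use H\"older's inequality. The result is
\begin{equation}\label{eq:taylor}
\E[DF(\omega)]=\E\big[(1+\kappa\Delta+\chi re)F(0)+\theta_1\Delta F'(0)+\tfrac12\Delta F''(0)\big]+O\big(\lambda^{-3}(r^2\Sigma+r^3)\big).
\end{equation}

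This expansion does not require $D$ to be affine. It therefore also applies to $D^*$ and the function $\E[F|e]$, transferred to the second step. Conditioning on $e$ leaves the main term of \eqref{eq:taylor} unchanged and does not increase the standard deviations. As $r=\lambda^4$, the error in \eqref{eq:taylor} is $O(\lambda r\Sigma+\lambda\Delta)$. Finally $O(\lambda r\Sigma)\le\lambda\Sigma^2/4+O(\lambda\Delta)$, so \eqref{eq:slack} gives the claim.
\end{proof}

\begin{theorem}\label{thm:disc}
Let $f$ be convex and replaced by $\hat f$ as above. For every $u\in\mathcal A$ there is a policy with $\hat J(\pi)\le J(u)+N^CK^{-1/8}$. For every policy, $J(u^\pi)\le\hat J(\pi)+N^CK^{-1/8}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:freeze}, it suffices to compare $\hat J$ with $J^*$ up to $O(\lambda)$. We use two steps. In the \emph{binary step}, $\omega=rw$ and $\G=\sigma(e)$, and the weights in \eqref{eq:scheme} are affine. The \emph{Brownian step} is $(e_k,\omega_k)$, conditionally on $\F_{s_k}$.

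For a progressive process $\alpha_t\in\operatorname{conv}\Theta$, let $D_t$ solve
\[
dD=D\big(\kappa\,dt+\theta_1\,dW+(\theta_2+h_k(x))\,dY\big),\qquad D_{s_k}=1 .
\]
The comparison theorem, with equality for a maximizing $\alpha_t$, gives on $\{X_k=x\}$
\begin{equation}\label{eq:dual}
y^*(s_k)=\operatorname*{ess\,sup}_{\alpha}\E\Big[D_{\tau_{k+1}}y^*(\tau_{k+1})-\int_{s_k}^{\tau_{k+1}}D_tc(\alpha_t)\,dt\,\Big|\,\F_{s_k}\Big].
\end{equation}
Let $\bar\alpha=\Delta^{-1}\E[\int_{s_k}^{\tau_{k+1}}\alpha_t\,dt|\F_{s_k}]$. It lies in $\operatorname{conv}\Theta$ because $\E d_k=\Delta$. The moment bounds on $d_k$ give $\|\sup_t|D_t-1|\|_4=O(r)$. It\^o's formula for $D$ and for its products with the increments of $W$ and $Y$ then shows that $D_{\tau_{k+1}}$ is a weight of type $(\bar\alpha,x)$ for $\G=\sigma(e_k)$. By Jensen's inequality, the expected integral in \eqref{eq:dual} is at least $\Delta c(\bar\alpha)-O(r^3)$.

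If $\alpha$ is constant, that expected integral equals $\Delta c(\alpha)+O(r^3)$, and
\[
D_{\tau_{k+1}}=\exp\big(\theta_1\omega_k+\chi re_k+(\kappa-\tfrac12\theta_1^2-\tfrac12\chi^2)d_k\big)
\]
is an affine weight, even for $\G=\F^Y_{\tau_{k+1}}$.

\emph{From an action sequence to a policy.} Let $v_k(x)$ be the value $y^*(s_k)$ obtained by restarting the state at $X_k=x$, and let $v_K=\phi$. Its data depend only on $Y$ and on the increments of $W$ after $s_k$, so it is $\F^Y_{s_k}$-measurable. By Lemma \ref{lem:lin} it has a version that is $O(1)$ and $O(1)$-Lipschitz.

The generator vanishes in the pauses, so the value at $\tau_{k+1}$ is $v'=\E[v_{k+1}|\F^Y_{\tau_{k+1}}]$. By \eqref{eq:dual} with constant $\alpha$, Lemma \ref{lem:transfer} applies to $(v_k,v')$. We take the binary step as its second step. By concavity, $\widetilde{v'}\ge\E[\tilde v_{k+1}|\F^Y_{\tau_{k+1}}]$.

Put $\pi(a|o)=\PP(a_k=a|o_k=o)$, defined arbitrarily on null histories. Condition the resulting inequality, for each fixed $\alpha$, on $(o_k,a_k)$. Since $e_k$ is independent of $\F_{s_k}$, the functions $\E[\tilde v_k(x)|o_k=o,a_k=a]$ satisfy \eqref{eq:scheme} with ``$\ge$'', up to $O(\lambda\Delta)$ per step and $O(\lambda)$ at the end. The weights in \eqref{eq:scheme} are positive with average at most $1+L\Delta$. Induction gives $\hat J(\pi)\le J^*(a)+O(\lambda)$.

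\emph{From a policy to an action sequence.} Let $a$ be the action sequence of $u^\pi$. We claim that
\[
y^*(\tau_k)\le\widetilde{\hat y_k(o_k,\cdot)}(X_k)+\epsilon_k,\qquad\epsilon_K=O(\lambda),\quad\epsilon_k=(1+2L\Delta)\epsilon_{k+1}+O(\lambda\Delta).
\]
This is clear for $k=K$. Assume it for $k+1$ and take any process $\alpha_t$ in \eqref{eq:dual}. By \eqref{eq:scheme}, the functions $v=\hat y_k(o_k,a_k,\cdot)$ and $v'=\hat y_{k+1}(o_ka_ke,\cdot)$ satisfy the hypothesis of Lemma \ref{lem:transfer} on the binary step, with parameter $\bar\alpha$. Taking $D^*=D_{\tau_{k+1}}$ gives $y^*(s_k)\le\tilde v(X_k)+\epsilon_k$. Averaging over the pause and using concavity proves the claim. Hence $J^*(a)\le\hat J(\pi)+O(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:space}
Let $f$ be convex and computable in polynomial time. There is an algorithm using space polynomial in $N$ that computes $V$ within $1/(3N)$. It also computes $\pi(\cdot|o)$, on any given history $o$, for one policy $\pi$ whose control $u^\pi$ is $1/N$-optimal. In particular, Problems \ref{pro:1} and \ref{pro:2} are in {\rm PSPACE}.
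\end{theorem}

\begin{proof}
Choose $K=O(1)$ so that the errors in Theorem \ref{thm:disc} are at most $1/(20N)$. Put $\epsilon=1/(200N)$. It suffices to minimize $\hat J$ within $10\epsilon$.

Let $P_\pi$ be the law of the play when $a_k$ is drawn from $\pi(\cdot|o_k)$ and $(w_k,e_k)$ has law $(1+rh_k(\hat X_k)e)/4$. Thus $P_\pi$ includes the sensor but no adversary. The set of these laws is compact. It is also convex, because a mixture of policies has the same law as the policy given by its conditional action probabilities. If $P_0$ corresponds to the uniform policy, then
\[
H(P_\pi|P_0)=\E_{P_\pi}\sum_k\log\big(2\pi(a_k|o_k)\big)\le K .
\]

Given an adversary, the law of the play has a density $\Lambda$ with respect to $P_\pi$ that does not depend on $\pi$. It is the product of the factors
\[
1+\frac{r\theta_1w_k+r\theta_2e_k-\kappa\Delta\,rh_ke_k}{(1+\kappa\Delta)(1+rh_ke_k)} .
\]
Each factor has conditional mean one. Since $r|h_k|\le1/2$, it differs from one by at most $Cr$. Therefore
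\begin{equation}\label{eq:L2}
\E_{P_\pi}\Lambda^2\le(1+C^2\Delta)^K\le e^{C^2T}
\end{equation}
for all policies and adversaries. By \eqref{eq:payoff} and \eqref{eq:L2}, there is $A_0=O(1)$ such that the loss $\ell=(\Lambda\wedge A_0)\Upsilon$ satisfies $|\E_{P_\pi}\ell-\E_{P_\pi}[\Lambda\Upsilon]|\le\epsilon$ for every $\pi$. Moreover $|\ell|\le A$ for some $A=O(1)$.

Take $\eta=\epsilon/(2A^2)$ and $m=\lceil2K/(\eta\epsilon)\rceil=O(1)$. For $j=1,\dots,m$ we define a policy $\pi_j$ and then an adversary, whose loss we call $\ell_j$.

The policy minimizes $\E_{P_\pi}\sum_{i<j}\ell_i+\eta^{-1}H(P_\pi|P_0)$. Dynamic programming over histories gives it explicitly:
\begin{gather*}
Q(o_K)=\E_{P_0}\Big[\sum_{i<j}\ell_i\,\Big|\,o_K\Big],\qquad Q(o,a)=\sum_eP_0(e|o,a)\,Q(oae),\\
Q(o)=-\eta^{-1}\log\Big(\frac12\sum_ae^{-\eta Q(o,a)}\Big),\qquad \pi_j(a|o)=\tfrac12e^{\eta(Q(o)-Q(o,a))}.
\end{gather*}
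Here the conditional laws are the same under every $P_\pi$. The adversary selects a maximizer in \eqref{eq:scheme} for $\pi_j$.

Both objects are evaluated at a given argument by a depth-first recursion of depth $O(1)$. Sums over $(w_k)$ are accumulated term by term, and every play has $P_0$-probability at least $16^{-K}$. So polynomially many digits suffice. Each evaluation uses polynomial space, apart from its calls to earlier policies and adversaries, which are recomputed whenever needed. These calls are nested at most $2m$ deep, so the total space is polynomial.

Rounding errors do not compound from one $j$ to the next. We define $\pi_j$ and the $j$-th adversary to be the outputs of these deterministic finite-precision procedures. We choose the precision so that $P_{\pi_j}$ is within $\epsilon/A$ in $\ell^1$ of the exact minimizer for the losses actually produced, and so that the adversary is within $\epsilon$ of a best response to the actual $\pi_j$.

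Then $\hat J(\pi_j)\le\E_{P_{\pi_j}}\ell_j+2\epsilon$, and $\E_{P_\pi}\ell_j\le\hat J(\pi)+\epsilon$ for every $\pi$. Lemma \ref{lem:known}(iii) gives
\[
\frac1m\sum_{j=1}^m\hat J(\pi_j)\le\min_\pi\hat J(\pi)+5\epsilon .
\]
Compute each $\hat J(\pi_j)$ within $\epsilon$ from \eqref{eq:scheme} and select the smallest. Finally, $J(0)$ is the value of the instance with $B=0$, which settles Problem \ref{pro:2}.
\end{proof}

We turn to the lower bounds, for which $f$ need not be computable. The notation for sampling and weights is no longer in use. We build systems with $\beta=0$ from consecutive time windows of a small length $\delta$, with $\sqrt\delta$ rational. Each state coordinate moves only during its own window. There are three kinds of window.
\begin{itemize}
\item In a \emph{coin} window, a coordinate $x_i$ records the increment of $W/\sqrt\delta$. The window produces the bit $1_{\{x_i>0\}}$.
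\item In a \emph{message} window, $h=\pm1/\delta$. The sign is computed from earlier bits by a Boolean circuit. At all other times $h=0$.
\item In an \emph{answer} window, $x_i$ records $\delta^{-1}\int u\,dt$ and $x_i'$ records the increment of $W$. The bit is $1$ if $2x_i^2/(1+x_i^2)+x_i'>1/2$, and $0$ otherwise.
\end{itemize}
We also allow one longer window, in which two coordinates record the increment of $\W$. As $\sigma_2h=0$, we have $b=0$. The terminal value is chosen by a circuit, from the bits, out of a fixed finite list of bounded, piecewise polynomial $C^2$ functions of at most five coordinates. These functions have rational coefficients and bounded derivatives. We call such a system a \emph{machine}.

Under $\PP^u$ the coins are fair and independent. For any control, each answer is a function of the earlier messages and of noise independent of the coins, since $Y=W^u+\int h\,dt$. Conversely, the sign of the increment of $Y$ recovers a message except with probability at most $\delta$. Applying $u=0$ or $u=1$ in an answer window produces that bit except with probability at most $4\delta$. Both bounds follow from Chebyshev's inequality.

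\begin{lemma}\label{lem:smooth}
Fix $\epsilon>0$. From a machine with rational time parameters one can compute an instance whose cost differs from that of the machine by at most $\epsilon$, for every control. The computing time and $N$ are polynomial in the size of the circuits and in the common denominator of the time parameters.
\end{lemma}

\begin{proof}
Each bit has the form $1_{\{l_i(x)>0\}}$, where $l_i$ has bounded first and second derivatives. Let $\chi:\R\to[0,1]$ be piecewise polynomial and $C^2$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Multiply $\phi$ by $\prod_i\chi(l_i(x)/\iota)$. Multiply $h(t,\cdot)$ by the same product over the bits completed before $t$. The new functions satisfy Assumption \ref{ass:2} with a suitable $N$, polynomial in the stated quantities and in $1/\iota$. The process $x$ is unchanged.

Apply \eqref{eq:lin}. In coin and answer windows we have $|\vartheta|\le L$. Under $\PP$, given the past and $Y$, the variable $l_i$ has density at most $\delta^{-1/2}$. The Cauchy--Schwarz inequality over that one window gives $\PP^\vartheta(|l_i|\le2\iota)\le C(\iota/\sqrt\delta)^{1/2}$. Outside these events the old and new data agree. The bounds in Lemma \ref{lem:lin} involve only the suprema of $h$ and $\phi$, so they do not depend on $\iota$. A polynomially small $\iota$ therefore suffices.
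\end{proof}

\begin{lemma}\label{lem:pairs}
For each language in {\rm NEXP} there are $\gamma\in(0,1)$ and a polynomial-time algorithm with the following properties. From an input and a uniformly random seed, it produces two indices $i,i'$ of polynomial length and two signs $\varsigma,\varsigma'$. Their law is invariant under reversal of both signs. Put
\[
\mathcal Q(v)=\E(\varsigma v_i-\varsigma'v_{i'})^2 .
\]
For inputs in the language, $\mathcal Q(v)=2$ for some vector $v$ of signs. For other inputs, $\mathcal Q(v)\le2(1-\gamma)$ for every $v$ with entries in $[-1,1]$.
\end{lemma}

\begin{proof}
Write each test of Lemma \ref{lem:known}(ii) as a constant number of clauses with three literals, using auxiliary variables private to that test. We obtain a samplable family of clauses. Either all can be satisfied, or every assignment violates a fraction at least $16\gamma$ of them, for a constant $\gamma>0$.

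Encode truth by $+1$. Add one global variable $v_0$, and two variables $p,p'$ for each clause. Sample a clause, with literals $l_1,l_2,l_3$. Then sample two entries independently and uniformly from
\[
(l_1,\ l_2,\ l_3,\ p,\ p',\ v_0,\ -v_0,\ -v_0),
\]
and multiply both by a common fair sign.

The function $\mathcal Q$ is convex and even, so it is maximal at a vector of signs with $v_0=1$. If the eight entries have sum $s$, the clause contributes $2-s^2/32$. For a satisfied clause, $p$ and $p'$ can make $s=0$. For a violated clause, $s^2\ge4$.
\end{proof}

Write points of $\R^3$ as $p=(p_y,p_z)$. For $\varrho>0$ and a standard Gaussian vector $\n\in\R^3$, put $F(p)=\E f(p+\varrho\n)$. This function is smooth and has a bounded Hessian.

\begin{lemma}\label{lem:curv}
Let $f$ be nonconvex and $\gamma\in(0,1)$. There are $\varrho,\mu,\eta>0$ and $\zeta,\nu\in\R^3$ such that
\begin{equation}\label{eq:upper}
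\nu^\top D^2F(\zeta+t\nu)\,\nu\le-\mu(1-\gamma/4)\qquad\text{for }|t|\le2\eta,
\end{equation}
and one of the following holds.
\begin{enumerate}
\item[(A)] $\nu_y=0$, $|\nu|=1$, and $F(\zeta+p)\ge F(\zeta)+\nabla F(\zeta)\cdot p-\mu|p|^2/2$ whenever $p_y=0$.
\item[(B)] $\nu_y=1$, and $F(\zeta+p)\ge F(\zeta)+\nabla F(\zeta)\cdot p-\mu p_y^2/2$ whenever $|p_y|\le2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $f(\zeta_y,\cdot)$ is nonconvex for some $\zeta_y$. For small $\varrho$, so is $F(\zeta_y,\cdot)$. Let $-\mu$ be the infimum over $z$ of the least eigenvalue of $F_{zz}(\zeta_y,z)$. Choose $\zeta_z$ and a unit vector $\nu_z$ that nearly attain it, and then take $\eta$ small. This gives \eqref{eq:upper} and (A).

Otherwise $f$ is convex in $z$. Choose $\varrho$ and $\zeta$ so that $D^2F(\zeta)$ has a negative eigenvalue, and put $\theta=F_z(\zeta)$. In a direction belonging to the kernel of $F_{zz}(\zeta)$, the second derivative of $f$ is a nonnegative measure with zero integral against a Gaussian density. Hence $f$ is affine along every line in that direction. Since $f$ is Lipschitz, the slope is the same on all these lines. So $F-\theta\cdot z$ is constant in that direction.

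On the orthogonal complement of the kernel, the implicit function theorem solves $F_z(y,z(y))=\theta$ near $y=\zeta_y$, with $z(\zeta_y)=\zeta_z$. By convexity in $z$, the minimum
\[
g(y)=\min_z\big(F(y,z)-\theta\cdot(z-\zeta_z)\big)
\]
is attained at $z(y)$. Put $\nu=(1,z'(\zeta_y))$. Then $g''(\zeta_y)=\nu^\top D^2F(\zeta)\nu$ is the Schur complement of $F_{zz}(\zeta)$, and hence is negative. Choose $\mu$ with $\mu(1-\gamma/4)<-g''(\zeta_y)<\mu$. For small $\eta$, continuity gives \eqref{eq:upper}, and Taylor's formula for $g$ gives (B).
\end{proof}

\begin{theorem}\label{thm:hard}
For every Lipschitz $f$, Problems \ref{pro:1} and \ref{pro:2} are {\rm PSPACE}-hard. If $f$ is not convex, Problem \ref{pro:1} is {\rm NEXP}-hard and Problem \ref{pro:2} is {\rm coNEXP}-hard.

These statements hold for instances with $b=0$ in which the bound on $|\phi|$, the gap in the value and $\eps$ are constants depending only on $f$ and $T$. If $f$ is $C^2$ with bounded derivatives, then in these instances $u\equiv0$ satisfies the near-maximum condition of \cite{MST} with zero error.
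\end{theorem}

\begin{proof}
Fix a complete language. We first construct a machine on a fixed horizon $T_0<T$. Its value $V_0$ will be at most $c_1$ on inputs in the language and at least $c_2$ on other inputs, where $c_1<c_2$ are constants.

We use two consequences of the standard $L^2$ estimates \cite{EPQ}, under a measure that has absorbed the term $hz_2$. Their constants do not depend on $h$. First, $y$ is Lipschitz in $L^2$ with respect to its terminal value. Second,
\begin{equation}\label{eq:fast}
\|y(s)-\E[y(t)|\F_s]\|_2\le C\sqrt{t-s}\,(1+\|y(t)\|_2),\qquad s\le t .
\end{equation}

\emph{Step 1: PSPACE.} Let the machine run the verifier of Lemma \ref{lem:known}(i), with the controller as prover and terminal value $1_{\{\text{reject}\}}$. Every control acts as a randomized prover. For polynomially small $\delta$, some control imitates a given deterministic prover with probability at least $0.99$. By \eqref{eq:fast}, for a small constant $T_0$ we may take $c_1=0.4$ and $c_2=0.6$.

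\emph{Step 2: the machine for nonconvex $f$.} Take the objects of Lemmas \ref{lem:pairs} and \ref{lem:curv}, and put $\theta=F_z(\zeta)$. Let $\tau$ be a small rational constant, and set $t_1=\tau^3$, $t_2=t_1+\tau$ and $T_0=t_2+\tau^3$.

Before $t_1$, coin windows draw the seed of Lemma \ref{lem:pairs} and three further Gaussian coordinates $\n$. The long window is $[t_1,t_2]$. After $t_2$, one more coin selects either $i$ or $i'$. Message windows transmit the selected index, and one answer window returns a sign $A$. Put $\Xi=2\varsigma A$ if $i$ was selected, and $\Xi=-2\varsigma'A$ otherwise. The terminal value is
\[
\xi=(\zeta+\varrho\n+\eta\,\Xi\,\nu)\cdot(1,X),\qquad X=\W(t_2)-\W(t_1)-\theta\tau .
\]
We make it bounded in Step 4.

Fix a control. In Steps 2--4, expectations refer to the measure under which $\W$ has drift $\theta1_{[t_1,t_2]}+(0,h)$. Under this measure the generator on $[t_1,t_2]$ is $f_0=f-\theta\cdot z$. Put $F_0=F-\theta\cdot z$.

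Let $v_j\in[-1,1]$ be the mean of $A$ given the path of $Y$ up to $t_2$, when the index $j$ is transmitted. The vector $v$ is a function of that path alone. The seed, $\n$, and the pair formed by that path and the increments of $W$ on $[t_1,t_2]$ are independent. We have
\[
\E[\xi|\F_{t_2}]=(\zeta+\varrho\n+\eta q\nu)\cdot(1,X),\qquad q=\varsigma v_i-\varsigma'v_{i'} .
\]

For $t\in[t_1,t_2]$, let $m_t=\E[\xi|\F_t]$, with martingale integrand $Z_t$. Let $q_t=\E[q|\F_t]$, and let $Z'_t$ be the martingale integrand of $q\,\nu\cdot(1,X)$. Put $p_t=\eta(\nu_yq_t,Z_t')$. Then
\[
\|(m_t,Z_t)-(\zeta+\varrho\n+p_t)\|_2\le C\sqrt\tau .
\]
The process $p$ is independent of $\n$, so
\begin{equation}\label{eq:avg}
|\E f_0(m_t,Z_t)-\E F_0(\zeta+p_t)|\le C\sqrt\tau .
\end{equation}
Reversing $\varsigma$ and $\varsigma'$ reverses $q$ and $p$. Hence $\E p_t=0$ and $\E\xi=\zeta_y$.

Use \eqref{eq:fast} on $[0,t_1]$ and $[t_2,T_0]$. On $[t_1,t_2]$, use the linearization \eqref{eq:lin} with $G=f_0$ and $G'=0$, which on a deterministic interval holds for square-integrable data. This gives
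\begin{equation}\label{eq:main}
\Big|J(u)-\zeta_y-\E\int_{t_1}^{t_2}\Gamma_tf_0(m_t,Z_t)\,dt\Big|\le C\tau^{3/2},
\end{equation}
where $\Gamma_t>0$ and $\|\Gamma_t-1\|_2\le C\sqrt\tau$. If $\E\int_{t_1}^{t_2}|p_t|^2dt\le C\tau$, we may replace $\Gamma$ by $1$. Then \eqref{eq:avg} yields
\begin{equation}\label{eq:main2}
\Big|J(u)-\zeta_y-\int_{t_1}^{t_2}\E F_0(\zeta+p_t)\,dt\Big|\le C\tau^{3/2}.
\end{equation}

\emph{Step 3: the gap.} Suppose that the input is in the language. Let the controller decode the index and answer according to the sign vector of Lemma \ref{lem:pairs}. Then $v$ is deterministic and $p_t=\eta q\nu$. For polynomially small $\delta$ we have $\E q^2\ge2(1-\gamma/4)$. By \eqref{eq:upper} and \eqref{eq:main2},
\begin{equation}\label{eq:yes}
V_0\le\zeta_y+\tau F_0(\zeta)-\tau\mu\eta^2(1-\gamma/2)+C\tau^{3/2}.
\end{equation}

Suppose that the input is not in the language. We claim that every control satisfies
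\begin{equation}\label{eq:no}
J(u)\ge\zeta_y+\tau F_0(\zeta)-\tau\mu\eta^2(1-\gamma)-C\tau^{3/2}.
\end{equation}
In case (A), the seed is independent of $(v,X)$, so
\[
\E\int_{t_1}^{t_2}|p_t|^2dt\le\eta^2\,\E\big[\mathcal Q(v)(\nu_z\cdot X)^2\big]\le2(1-\gamma)\eta^2\tau .
\]
Now \eqref{eq:no} follows from (A) and \eqref{eq:main2}.

In case (B) the controller can make $Z'$ large, so we return to \eqref{eq:main}. The $z$-gradient of $F_0$ vanishes at $\zeta$, and $|q_t|\le2$. Hence (B) gives
\[
\mathcal E_t:=F_0(\zeta+p_t)-F_0(\zeta)-F_y(\zeta)\eta q_t+\mu\eta^2q_t^2/2\ge0 .
\]
Since $|f_0(p+\varrho\n)-F_0(p)|\le C(1+|\n|)$ for all $p$, we have $\|f_0(m_t,Z_t)-\mathcal E_t\|_2\le C$. Therefore
\begin{align*}
\E[\Gamma_tf_0(m_t,Z_t)]&\ge\E\big[\Gamma_t(f_0(m_t,Z_t)-\mathcal E_t)\big]\\
&\ge\E[f_0(m_t,Z_t)-\mathcal E_t]-C\sqrt\tau
\ge F_0(\zeta)-\tfrac12\mu\eta^2\E q_t^2-C\sqrt\tau .
\end{align*}
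As $\E q_t^2\le\E\mathcal Q(v)\le2(1-\gamma)$, this proves \eqref{eq:no}. For a small constant $\tau$, the bounds \eqref{eq:yes} and \eqref{eq:no} are separated by a positive constant.

\emph{Step 4: bounded rational data.} Multiply $\xi$ by a piecewise polynomial $C^2$ cutoff in $(\n,X)$ of large constant radius. In the formula for $\xi$, round $\zeta,\varrho,\eta,\nu,\theta$ to rationals. The change in $L^2$ is as small as we wish, uniformly in the input and the control, so a constant gap remains. We have obtained the required machine. Only finitely many rational constants depend on $f$, and they are built into the reduction.

\emph{Step 5: the horizon $T$.} Place the machine on $[T-T_0,T]$, with zero coefficients before it. Let $\Psi_t$ be the flow of $\dot y=f(y,0)$, which is an increasing homeomorphism of $\R$. Conditionally on $\F_{T-T_0}$, any control is admissible for the machine, so $y(T-T_0)\ge V_0$. Controls that ignore the earlier observation approach equality. By comparison, $V=\Psi_{T-T_0}(V_0)$. A constant gap remains, and Lemma \ref{lem:smooth} gives the assertions on Problem \ref{pro:1}.

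\emph{Step 6: verification.} Choose a rational $c_0$ with $c_*:=\Psi_{T_0}(c_0)\in(c_1,c_2)$. Add an answer window at time $0$. If its bit is $0$, replace the terminal value by $c_0$. Then $|J(0)-\Psi_{T-T_0}(c_*)|\le C\sqrt\delta$.

For inputs outside the language, $y(T-T_0)\ge c_*$ under every control, so $V\ge\Psi_{T-T_0}(c_*)$. For inputs in the language, applying $u=1$ in the new window gives $V\le\Psi_{T-T_0}(c_1)+C\sqrt\delta$. Take a rational $\eps>0$ with $3\eps\le\Psi_{T-T_0}(c_*)-\Psi_{T-T_0}(c_1)$. Choose $\delta$ small and apply Lemma \ref{lem:smooth}. The zero control is then $\eps$-optimal in the first case and not $2\eps$-optimal in the second. Since PSPACE is closed under complement, this proves the assertions on Problem \ref{pro:2}.

Finally, the coordinates driven by $u$ enter $h$ and $\phi$ only through their squares, and they stay at zero when $u\equiv0$. Along that trajectory, the corresponding components of the adjoint process $p$ of \cite{MST} have zero terminal value and zero driver, so they vanish. Hence $\mathcal H_u=B^\top p=0$, and the near-maximum condition holds with zero error.
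\end{proof}

\section{Conclusion}

Fix a horizon and a polynomial-time computable Lipschitz generator $f(y,z)$, and consider the systems of Assumption \ref{ass:2}. Approximating the value is PSPACE-complete if $f$ is convex and NEXP-hard otherwise. Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, polynomial memory therefore suffices exactly when $f$ is convex.

For nonconvex $f$ there are two further consequences. By the time hierarchy theorem, every algorithm for Problem \ref{pro:1} or \ref{pro:2} needs time $2^{N^c}$, for some $c>0$ and infinitely many $N$. This requires no unproved hypothesis. Moreover, unless $\mathrm{NEXP}=\mathrm{coNEXP}$, no verification theorem with certificates checkable in exponential time can accept every $\eps$-optimal control while accepting only $2\eps$-optimal ones.

We have not shown that the nonconvex problem belongs to NEXP. The upper bound uses the fixed horizon through \eqref{eq:L2}, and the lower bounds use a state dimension and a sensor gain that grow with the input.

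\end{document}
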